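# The Limits of Comparing Committees with Phragmén's Sequential Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approval-based committee elections in which some committees are infeasible. Skowron asked whether Phragmén's Sequential Rule can be used to compare any two committees, so that the best feasible one can be chosen. We consider all complete and transitive comparisons of size-$k$ committees that agree with the rule on every subset of the candidates. For each $k\ge2$ we construct an election in which every such comparison ranks a committee giving each voter fewer than $\log_2k+2$ representatives strictly above a committee giving each voter $k-1$.

This is optimal up to an additive constant. Suppose that the constraints are arbitrary and that some feasible committee gives every voter $\ell<k$ representatives. The best average satisfaction that such a comparison can guarantee is $\log_2\frac{k}{k-\ell}\pm O(1)$, and for $\ell\le k/2$ it is exactly $(2-2^{1-k})\ell/k$. An explicit polynomial-time score attains these bounds. Comparing committees by their PAV scores guarantees $\ell$, whereas comparisons that agree with Sequential PAV guarantee at most $\lceil \ell/(k-\ell)\rceil$.

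## 1 Introduction

An approval-based committee rule selects $k$ candidates on the basis of the voters' approval ballots. Two classic ways of doing this proportionally are Proportional Approval Voting (PAV), which maximizes a score, and Phragmén's Sequential Rule, which adds candidates one at a time [3, 8]. Skowron [13] measured the difference between them. A cohesive group that is large enough to deserve $\ell$ seats gets on average at least $\ell-1$ representatives under PAV, and roughly $\ell/2$ in the worst case under Phragmén's rule. He also showed that Sequential PAV lies between the two for moderate committee sizes.

In many applications not every committee may be elected. Candidates can be unavailable, and there can be quotas for regions or professions [2, 4]. PAV adapts at once, because its score ranks all committees. Phragmén's Sequential Rule only names a winner. In the conclusion of [13], Skowron asks whether this rule can also be used to compare any two committees. He points out that Phragmén's own optimization variants have much weaker guarantees than the sequential rule.

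We determine how good such a comparison can be. We require it to be complete and transitive, and to agree with the rule when the only constraint is that some candidates are unavailable. It may depend on the whole election and take any time to compute. The following example, a special case of Theorem 2, shows that these requirements are already very restrictive.

**Example 1.** Let $k=10$. Committee $W^*$ gives every voter five representatives, and each of its members is approved by half of the voters. The members of $W$ have disjoint sets of supporters, forming slightly more than $\frac12,\frac14,\dots,\frac1{1024}$ of the electorate. Thus no voter has more than one representative in $W$. The voters can be replicated and further candidates added so that every comparison as above ranks $W$ strictly higher than $W^*$.

Our results are as follows.

1. For Phragmén's rule and for sequential Thiele rules with strictly decreasing positive weights, we prove a general theorem on committees that are challenged by one new candidate at a time (Theorem 1). The challengers can transform a committee $W^*$ into any disjoint "clone-resistant" committee $W$ whose most popular member has more approvals than each member of $W^*$. Transitivity then forces $W$ above $W^*$.
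2. We deduce that every comparison agreeing with Phragmén's rule sometimes prefers a committee giving each voter at most $2+\log_2\frac{k}{k-\ell}$ representatives to one giving each voter $\ell<k$ (Theorem 2).
3. We give an explicit score that is maximized by Phragmén's rule and matches this bound up to an additive constant. For $\ell\le k/2$, and for utilitarian efficiency, it is exactly optimal (Theorem 3).
4. We prove upper bounds of the same kind for the sequential Thiele rules, including Sequential PAV (Theorem 4). We do not have matching lower bounds for these rules.

Thus the factor of two that separates Phragmén's rule from PAV in [13] becomes an exponential gap when the rules have to compare committees. Quotas on two attributes suffice to cause this. Under matroid constraints, which include quotas on one attribute, a much better guarantee is possible (Proposition 2).

## 2 The Model

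We write $[p]=\{1,\dots,p\}$. A profile $A$ consists of a set $N$ of $n$ voters, a set $C$ of candidates, and an approval set $A(i)\subseteq C$ for each voter $i$. Every candidate is approved by at least one voter. For $D\subseteq C$, the profile $A|_D$ has the same voters and only the candidates in $D$. A committee is a $k$-element subset of $C$.

For a function $x$ on the voters, $\langle x\rangle=\frac1n\sum_i x(i)$ denotes its average. We write $\mathbf 1_c$ for the indicator function of the supporters of $c$, and call $s(c)=\langle\mathbf 1_c\rangle$ the *support* of $c$. The average satisfaction from a committee $W$ is
$$\mathrm{sat}(W)=\frac1n\sum_{i\in N}|A(i)\cap W|=\sum_{c\in W}s(c).$$

### 2.1 Sequential Rules

In this paper a *sequential rule* is one of the following. Each runs for $k$ steps, and a committee is winning if it is elected under some way of breaking ties.

**Phragmén's Sequential Rule.** We use the formulation from [13]. Voters earn credits continuously, at the rate of one per time unit. As soon as the supporters of an unelected candidate hold $n$ credits in total, this candidate is elected and their credits are reset to zero.

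**Sequential Thiele rules.** Let $1=\lambda(1)>\lambda(2)>\dots>0$. A voter with $u$ representatives has weight $\lambda(u+1)$, and each step elects an unelected candidate whose supporters have the largest total weight. Sequential PAV is the rule with $\lambda(u)=1/u$.

For Phragmén's rule, we define the *weight* of a voter in a given step as her credits just before the purchase made in that step. For all the rules, the elected candidate then maximizes $\langle\mathbf 1_c\,\omega\rangle$ among the unelected ones, where $\omega$ denotes the weights.

We also need to evaluate fractional candidates. Let $P$ be a sequence of elected candidates. Let $u(i)$ be the number of them that voter $i$ approves, and let $L(i)$ be the time of her last payment, or $0$ if she has not paid. The *priority* of a nonzero vector $x\in[0,1]^N$ is
$$\pi_P(x)=\frac{\langle x\rangle}{1+\langle xL\rangle}\quad\text{(Phragmén)},\qquad \pi_P(x)=\langle x\,\lambda(u+1)\rangle\quad\text{(Thiele)}.$$
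We write $\pi_P(c)$ for $\pi_P(\mathbf 1_c)$. The next candidate to be elected is one of highest priority, and Phragmén's rule elects it at time $1/\pi_P(c)$.

The function $\pi_P$ is continuous, and it increases strictly when $x$ is scaled up. Being a ratio of affine functions, it is constant or strictly monotone along each line segment. Finally, $\pi_\emptyset(x)=\langle x\rangle$.

### 2.2 Comparisons and Their Guarantees

**Definition 1.** Fix $k$. A *comparison* assigns to each profile $A$ a complete and transitive relation $\succeq$ on its committees. It *extends* a rule $\mathcal R$ if, for each $A$ and each $D\subseteq C$ with $|D|\ge k$, every committee that is $\succeq$-maximal among those contained in $D$ is winning under $\mathcal R$ in $A|_D$.

Given a family of feasible committees, a comparison selects the maximal ones. Under arbitrary constraints we cannot protect every cohesive group: it may be that only two committees are feasible and that they serve disjoint groups. We therefore consider the situation in which one feasible committee serves all the voters well.

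**Definition 2.** The *consensus degree* $d_\succeq(\ell,k)$ is the infimum of $\mathrm{sat}(W)$ over all profiles and all committees $W\succeq W^*$ such that every voter approves at least $\ell$ members of $W^*$. The *utilitarian efficiency* $\alpha_\succeq(k)$ is the infimum of $\mathrm{sat}(W)/\mathrm{sat}(W^*)$ over all profiles and all committees $W\succeq W^*$.

These are exactly the guarantees that $\succeq$ offers under arbitrary constraints, since $W$ and $W^*$ may be the only feasible committees.

In our examples $W=\{w_1,\dots,w_k\}$ and $W^*=\{w_1^*,\dots,w_k^*\}$ are disjoint, and such a constraint can be expressed by quotas. Give $w_j$ region $j$ and profession $j$. Give $w_j^*$ region $j$ and profession $j+1$, cyclically. Give all other candidates region and profession $0$. Require one member from each of the regions $1,\dots,k$ and one from each of the professions $1,\dots,k$. The feasible committees are then the two perfect matchings of a cycle, namely $W$ and $W^*$.

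As a benchmark, let $H$ be the piecewise linear interpolation of the harmonic numbers. PAV compares committees by the average of $H(|A(i)\cap W|)$.

**Proposition 1.** *The PAV comparison has consensus degree $\ell$ and utilitarian efficiency at least $H(k)/k$.*

*Proof.* If $W\succeq W^*$ and every voter approves at least $\ell$ members of $W^*$, then the concavity of $H$ gives $H(\mathrm{sat}(W))\ge H(\ell)$. Equality is possible with $W=W^*$. The second claim follows from $uH(k)/k\le H(u)\le u$ for $0\le u\le k$. ∎

Table 1 summarizes our bounds.

| Comparison | Consensus degree ($1\le\ell<k$) | Utilitarian efficiency |
|---|---|---|
| PAV | $\ell$ | at least $H(k)/k$ |
| Best extension of Phragmén's rule | $(2-2^{1-k})\ell/k$ for $\ell\le k/2$; always between $\log_2\frac k{k-\ell}-3$ and $\log_2\frac k{k-\ell}+2$ | $(2-2^{1-k})/k$ |
| Any extension of Sequential PAV | at most $\lceil \ell/(k-\ell)\rceil$ | at most $(2-2^{1-k})/k$ |

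*Table 1: Guarantees under arbitrary feasibility constraints.*

We close this section by relating our approach to earlier work.

**Constraints.** The closest work is by Masařík, Pierczyński and Skowron [11]. They adapt PAV and Phragmén's rule to general constraints, and show that the adapted rules satisfy their proportionality axioms if and only if the constraints are matroids. That result concerns one particular adaptation of each rule. Our upper bounds apply to all comparisons that extend Phragmén's rule.

**Rankings and efficiency.** Lackner and Skowron studied rules that rank all committees [10], and showed that Phragmén's rule violates Pareto efficiency [9]. Becker and Frank [1] strengthened the latter result: for $k=20d+2$, another committee can give every voter $d$ more representatives than the winning one. These violations concern the winner without constraints, whose satisfaction remains linear in $k$ when $\ell/k$ is constant (Proposition 2).

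**Agendas.** Theorem 1 is in the spirit of McKelvey's theorem [12], in which a sequence of majority votes can lead almost anywhere. Sequences of single replacements between proportional committees were studied by Dong et al. [5]. In their setting each intermediate committee must satisfy an axiom, whereas in ours the rule decides who leaves.

## 3 Replacing a Committee by a Sequence of Challenges

A candidate $c\notin U$ *challenges* a committee $U$ when we run the rule on $U\cup\{c\}$ and replace $U$ by the outcome. The challenge *succeeds* if $c$ is elected under every way of breaking ties.

**Definition 3.** Let $W=(w_1,\dots,w_k)$ be an ordered committee, and let $P_j=(w_1,\dots,w_j)$. We call $W$ *clone-resistant* if

- (C1) $\pi_{P_{j-1}}(w_j)>\pi_{P_{j-1}}(w_h)$ for all $j<h$, and
- (C2) $\pi_{P_j}(w_{j+1})>\pi_{P_j}(w_j)$ for all $j<k$.

Condition (C1) says that the rule, when run on $W$, elects its members in the given order. Condition (C2) says that $w_{j+1}$ would be elected before a clone of $w_j$. Clones of earlier members need not be beaten, so the quality of the members can deteriorate quickly.

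**Theorem 1.** *Let $\mathcal R$ be a sequential rule. Let $W$ and $W^*$ be disjoint committees in a profile $A$, where $W$ is clone-resistant and $s(c)<s(w_1)$ for all $c\in W^*$. One can replace every voter by the same number of copies and add candidates so that, in the resulting profile, some sequence of successful challenges transforms $W^*$ into $W$ under every way of breaking ties. In this profile, $W\succ W^*$ holds for every comparison that extends $\mathcal R$.*

The idea is to fill the seats that are not yet settled with almost identically distributed, independent random candidates. We challenge one of them with a slightly stronger near-copy. The copy is elected first among them, which makes the original the most redundant candidate, so the original leaves. In this way the common distribution can be moved, in small steps, in any direction that raises its priority. We move it to $w_1$ and settle the first seat, then to $w_2$, and so on.

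*Proof.* **The path.** Choose a rational $\sigma$ with $\max_{c\in W^*}s(c)<\sigma<s(w_1)$, and let $z_0$ be the constant vector $\sigma$. There are rational vectors $z_1,\dots,z_k\in(0,1)^N$ such that
$$\pi_{P_{h-1}}(z_j)<\pi_{P_{h-1}}(w_h)\qquad(1\le h\le j\le k),\tag{1}$$
$$\pi_{P_{j-1}}(z_{j-1})<\pi_{P_{j-1}}(z_j)\qquad(1\le j\le k).\tag{2}$$
Indeed, first take $z_j=\theta\mathbf 1_{w_j}$ with $\theta<1$ close to $1$. Then (1) follows from (C1) for $h<j$, and from scaling for $h=j$. Inequality (2) follows from (C2) for $j\geq 2$, and from the choice of $\sigma$ for $j=1$. The inequalities are strict, so the vectors can be perturbed to rational points of the open cube.

Fix $\eta>0$ such that all coordinates of $z_0,\dots,z_k$ lie in $[2\eta,1-2\eta]$. Set $\beta=\eta^k$ for Phragmén's rule, and $\beta=\min_{u\in[k]}(\lambda(u)-\lambda(u+1))$ for a Thiele rule. Let
$$B=k/\eta,\qquad \delta=\frac{\eta^2\beta}{3B},$$
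and choose an integer $M>2/\delta$.

Divide each segment from $z_{j-1}$ to $z_j$ into $M$ equal parts. This gives points $x_0,\dots,x_{kM}$ with $x_{jM}=z_j$. We say that *round* $r$ belongs to *phase* $j$ if $(j-1)M<r\le jM$. For $a\in[k]$ let
$$x_{r,a}=(1+a\kappa)\,x_r,$$
where $\kappa>0$ is rational. By (1), (2) and the monotonicity of priorities along segments, for small enough $\kappa$ the following hold for all $a,b\in[k]$.

- (a) If round $r$ belongs to phase $j$, then $\pi_{P_{j-1}}(x_{r-1,b})<\pi_{P_{j-1}}(x_{r,a})$.
- (b) If $(j-1)M\le r\le jM$ and $h<j$, then $\pi_{P_{h-1}}(x_{r,a})<\pi_{P_{h-1}}(w_h)$. For $r=jM$ this also holds with $h=j$.
- (c) All coordinates of $x_{r,a}$ lie in $[\eta,1-\eta]$. If $|r-r'|\le1$, then $x_{r,a}$ and $x_{r',b}$ differ by at most $\delta$ in each coordinate.

**The profile.** Let $Q$ be a common denominator of all these coordinates. The new voters are the tuples $(i,q_1,\dots,q_k)\in N\times[Q]^k$. Such a voter approves the same original candidates as $i$. For all $r$ and $a$ we add a candidate $y_{r,a}$, whom she approves if and only if $q_a\le Q\,x_{r,a}(i)$. We call $a$ the *slot* of $y_{r,a}$. From now on, averages are taken over the new voters.

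As long as no candidate of slot $a$ has been elected, the weights $\omega$ do not depend on $q_a$, and so
$$\langle\mathbf 1_{y_{r,a}}\,\omega\rangle=\langle x_{r,a}\,\omega\rangle.\tag{3}$$
Similarly, if a sequence $P$ consists of original candidates, then the priority of $y_{r,a}$ after $P$ is $\pi_P(x_{r,a})$. Define the committees
$$U(j,r)=\{w_1,\dots,w_{j-1}\}\cup\{y_{r,a}: j\le a\le k\}.$$

**From $W^*$ to $U(1,0)$.** The challengers are $y_{0,1},\dots,y_{0,k}$. While only candidates of this form have been elected, the weights do not depend on $i$. A member $c$ of $W^*$ then has total weight $s(c)\langle\omega\rangle$. By (3), an unelected $y_{0,a}$ has total weight $(1+a\kappa)\sigma\langle\omega\rangle$, which is larger. Hence each challenge succeeds and removes a member of $W^*$.

**From $U(j,r-1)$ to $U(j,r)$, for a round $r$ of phase $j$.** The challengers are $y_{r,j},\dots,y_{r,k}$, in this order. We claim that $y=y_{r,a}$ always replaces $y^-=y_{r-1,a}$. Assuming this for the earlier challengers, the rule is run on
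$$\{w_1,\dots,w_{j-1}\}\cup\{y_{r,b}:j\le b\le a\}\cup\{y_{r-1,b}:a\le b\le k\}.$$
By (C1) and (b), it first elects $w_1,\dots,w_{j-1}$. By (a), and since priority increases under scaling, it next elects $y$.

Suppose that $y^-$ is elected later. Then the candidate left out is some $y'$ of a slot $b\ne a$, and $y'$ is the only candidate of that slot in this run. Let $x$ and $x'$ be the vectors of $y$ and $y'$. Let $\omega$ be the weights in the step in which $y^-$ is elected.

We have $0\le\omega\le B$. This is clear for Thiele rules. For Phragmén's rule, $y'$ has support at least $\eta$ and remains unelected, so each purchase takes at most $1/\eta$ time units. By (c), the supporters of $y$ and $y^-$ differ in at most a $\delta$ fraction of the voters. Using (3) for $y'$, we get
$$\langle x\omega\rangle-\delta B\le\langle x'\omega\rangle=\langle\mathbf 1_{y'}\omega\rangle\le\langle\mathbf 1_{y^-}\omega\rangle\le\langle\mathbf 1_y\omega\rangle+\delta B.\tag{4}$$

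The weight of a voter depends on $q_a$ only through whether she approves $y$. Given her other coordinates, let $\omega^1$ be her weight if she does, and $\omega^0$ her weight if she does not. Then $\omega^0\ge\omega^1$, and averaging over $q_a$ gives
$$\langle x\omega\rangle-\langle\mathbf 1_y\omega\rangle=\big\langle x(1-x)(\omega^0-\omega^1)\big\rangle\ge\eta^2\langle\omega^0-\omega^1\rangle.\tag{5}$$

Next we show that $\langle\omega^0-\omega^1\rangle\ge\beta$. For Thiele rules this holds voter by voter. For Phragmén's rule, let $m(i)$ be the credits that each copy of $i$ holds just before $y$ is bought. Since $y$ is affordable at that moment, $\langle m\rangle\ge1$. If a voter approves none of the candidates elected after $y$ and before $y^-$, then $\omega^0-\omega^1=m(i)$. These candidates have distinct slots other than $a$. By (c), at least an $\eta^k$ fraction of the copies of each $i$ approve none of them. Hence $\langle\omega^0-\omega^1\rangle\ge\eta^k=\beta$.

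Now (4) and (5) give $\eta^2\beta\le2\delta B=\frac23\eta^2\beta$, a contradiction. This proves the claim.

**From $U(j,jM)$ to $U(j+1,jM)$.** The challenger is $w_j$. By (C1) and (b), the rule first elects $w_1,\dots,w_j$. In each later step, (3) shows that an unelected $y_{jM,a}$ has total weight $(1+a\kappa)\langle z_j\omega\rangle$. These candidates are therefore elected in decreasing order of $a$, and $y_{jM,j}$ is left out.

After the last phase we reach $U(k+1,kM)=W$.

Finally, let $\succeq$ extend $\mathcal R$. When $c$ challenges $U$, take as the next committee a $\succeq$-maximal one inside $U\cup\{c\}$, which is a winning committee. The challenge succeeds, so $U$ is not winning and thus not maximal. Each committee in the sequence is therefore strictly better than the previous one, and $W\succ W^*$ by transitivity. ∎

## 4 Consensus Degree of Phragmén's Sequential Rule

To apply Theorem 1 we need clone-resistant committees that give few representatives to every voter. We first describe a family of such committees for all sequential rules. We then analyze it for Phragmén's rule, and show that the resulting bounds can be matched.

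### 4.1 Round-Robin Committees

Place the voters uniformly on a circle of length one. Given lengths $s_1,\dots,s_k\in(0,1)$, set $S_0=0$ and $S_j=s_1+\dots+s_j$. Let $w_j$ be approved by the arc $[S_{j-1},S_j)$, taken modulo $1$. The committee $W=(w_1,\dots,w_k)$ has $\mathrm{sat}(W)=S_k$, and every voter approves at most $\lceil S_k\rceil$ of its members. If the lengths are rational, this describes a finite profile. (Cyclic shifts of supporters also underlie the hard instances in [13].)

The *critical sequence* starting at $\gamma\in(0,1)$ is defined as follows. Let $s_1=\gamma$. Given $s_1,\dots,s_j$, consider the weights with which a clone of $w_j$ would be elected right after $P_j$. They are positive, and they do not increase as we go once around the circle starting from $S_j$. Thus arcs starting at $S_j$ consist of the heaviest voters, while the supporters of $w_j$ are the lightest. We let $s_{j+1}\in(0,s_j]$ be the unique length for which $w_{j+1}$ has the same total weight as $w_j$. Equivalently,
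$$\pi_{P_j}(w_{j+1})=\pi_{P_j}(w_j).$$

**Lemma 1.** *Suppose that a critical sequence satisfies $s_1>\dots>s_k$. Then there are rational lengths $s_j'>s_j$, arbitrarily close to $s_j$, that define a clone-resistant committee.*

*Proof.* At the critical lengths, $w_j$ is approved by the heaviest voters of step $j$. All weights are positive and the later arcs are shorter, so (C1) holds. Priorities depend continuously on the lengths, so (C1) survives small changes.

Condition (C2) holds with equality, and its $j$-th instance involves only $s_1,\dots,s_{j+1}$. Increase $s_k,s_{k-1},\dots,s_1$ to rational values, in this order. Increasing $s_{j+1}$ makes the $j$-th instance strict. By continuity, each increase can be chosen so small that the inequalities that are already strict remain so. ∎

Let $1\le\ell<k$. We will always take $W^*$ to consist of $k$ further candidates, approved by the arcs $[j/k,(j+\ell)/k)$ for $j\in[k]$. Each of them has support $\ell/k$, and every voter approves exactly $\ell$ of them. If the critical sequence starts at $\gamma\ge\ell/k$, then the committee from Lemma 1 satisfies the assumptions of Theorem 1 together with $W^*$.

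### 4.2 The Upper Bound

**Theorem 2.** *Let $1\le\ell<k$ and $\varepsilon>0$. There is a profile with committees $W$ and $W^*$ such that every voter approves exactly $\ell$ members of $W^*$, every comparison extending Phragmén's Sequential Rule has $W\succ W^*$, and the following hold.*

1. *If $\ell\le k/2$, then every voter approves at most one member of $W$, and $\mathrm{sat}(W)\le(2-2^{1-k})\ell/k+\varepsilon$.*
2. *If $\ell> k/2$, then every voter approves at most $2+\log_2\frac{\ell}{k-\ell}$ members of $W$.*

*Proof.* Consider the critical sequence starting at $\gamma=\ell/k$, continued indefinitely. Let $t_j$ be the time at which $w_j$ is bought, with $t_0=0$. Set $\rho_j=1/s_j$ and $\rho_0=\rho_1$. A clone of $w_j$ becomes affordable $\rho_j$ time units after $w_j$, so $t_{j+1}-t_j=\rho_j$ for all $j\ge0$.

Just before time $t_{j+1}$, for $j\ge1$, each supporter of $w_j$ holds $\rho_j$ credits and every other voter holds at least $\rho_j+\rho_{j-1}$. Since $s_j<1$, it follows that $s_{j+1}<s_j$. Thus Lemma 1 and Theorem 1 apply, and it remains to bound $S_k$.

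Suppose that $\gamma\le1/2$. We show by induction that $s_j=2^{1-j}\gamma$ and $t_j=1/s_j$. If this holds up to $j$, then $t_{j+1}=2/s_j$. The arc of length $s_j/2$ starting at $S_j$ ends before $2\gamma\le1$, so its voters have never paid, and they can exactly afford a candidate at time $t_{j+1}$. This completes the induction. Hence $S_k=(2-2^{1-k})\gamma<1$, which gives the first part.

Now suppose that $\gamma>1/2$. Let $\tau_j=t_j-j$. This is the average number of credits left right after the $j$-th purchase, and
$$\tau_{j+1}=\tau_j+\rho_j-1>\tau_j\qquad(j\geq 0).\tag{6}$$
For $j\ge1$, just before time $t_{j+1}$ the voters who do not approve $w_j$ hold $(\tau_j+(1-s_j)\rho_j)n=\tau_{j+1}n$ credits in total. They are the first to pay for $w_{j+1}$, so there are two cases.

- If $\tau_{j+1}\le1$, then they all approve $w_{j+1}$. The voters who keep their credits are supporters of $w_j$, so $\tau_{j+1}=(1-s_{j+1})\rho_j$. This formula also holds for $j=0$.
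- If $\tau_{j+1}>1$, then no supporter of $w_j$ approves $w_{j+1}$. Hence $\rho_{j+1}\ge\rho_j+\rho_{j-1}$.

Whenever $j\geq 1$ and $\tau_j\le1$, the first case gives
$$\tau_j=(1-s_j)\rho_{j-1}\le(1-s_j)\rho_j=\rho_j-1,\tag{7}$$
and then $\tau_{j+1}\ge2\tau_j$ by (6). We have $\tau_1=(1-\gamma)/\gamma<1$. So there is a last index $J\geq 1$ with $\tau_J\le1$, and
$$J\le1+\log_2\frac{\gamma}{1-\gamma}.$$

By (7), $\rho_J\ge1+\tau_J$. By (6) and $\tau_{J+1}>1$, also $\rho_J>2-\tau_J$. Thus $\rho_J>3/2$, while $\rho_{J-1}\ge1$. The second case applies to all $j\ge J$, and induction gives $\rho_{J+h}\ge(3/2)^{h+1}$ for $h\ge0$. Consequently,
$$S_k<(J-1)+\sum_{h\ge0}(2/3)^{h+1}=J+1.$$
This inequality survives the perturbation in Lemma 1. Every voter therefore approves at most $J+1\le2+\log_2\frac{\ell}{k-\ell}$ members of $W$. ∎

The proof uses only the fact that the members of $W^*$ have support at most $\ell/k$. We could instead take $k$ candidates approved by the same group of $\ell n/k$ voters. The same bounds on $W$ thus apply to the cohesive groups considered in [13].

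### 4.3 An Optimal Comparison

Fix a linear order of the candidates for breaking ties, and let $\mathrm{Ph}(D)$ be the resulting outcome of Phragmén's rule on $D$. Deleting candidates that were not elected does not change a run.

For a committee $W$, run the rule on $W$ alone. Let $w_1,\dots,w_k$ be the order of the purchases and $t_1\le\dots\le t_k$ their times. Set $t_0=0$ and $\tau_h=t_h-h\ge0$. As before, $\tau_h$ is the average number of credits left after the $h$-th purchase.

The *lexicographic comparison* prefers the committee with the smaller sequence $(t_1,w_1,t_2,w_2,\dots)$. Under it, $\mathrm{Ph}(D)$ is the unique best committee inside $D$. Indeed, at the first step where the run on another committee inside $D$ differs, the candidate elected by that run was also available in the run on $D$.

The lexicographic comparison gives absolute precedence to the first purchase. To obtain optimal guarantees, we use it only to break ties in the score
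$$\Phi(W)=\sum_{j=1}^k\phi_j(W),\qquad \phi_j(W)=\min_{h\le j}\ \min\left\{\frac{2^{h-1}}{t_h},\ 1-2^{1-h}\frac{\tau_h}{1+\tau_h}\right\}.$$
Note that $1\ge\phi_1(W)\ge\dots\ge\phi_k(W)>0$.

For $\sigma\in(0,1]$, let $e_h=2^{h-1}(1-\sigma)$. Let $b_h=e_h/(1-e_h)$ if $e_h<1$, and $b_h=\infty$ otherwise. Then $\phi_j(W)\ge\sigma$ holds if and only if
$$t_h\le2^{h-1}/\sigma\quad\text{and}\quad\tau_h\le b_h\qquad\text{for all }h\le j.\tag{8}$$

**Lemma 2.** *Let $j\in[k]$ and $\sigma\in(0,1]$.*

1. *If $\phi_j(W)\ge\sigma$, then $s(w_h)\ge\max\{2^{1-h}\sigma,\,1-b_h\}$ for all $h\le j$.*
2. *If $W$ has $j$ members with support at least $\sigma$, then $\phi_j(W)\ge\sigma$. Consequently, $\Phi(W)\ge\mathrm{sat}(W)$.*
3. *If $W=\mathrm{Ph}(D)$ and $W'\subseteq D$ is a committee, then $\phi_j(W)\ge\phi_j(W')$.*

*Proof.* For the first part, the supporters of $w_h$ can afford it at time $t_h$. Hence $s(w_h)t_h\ge1$, which gives the first bound. They pay with credits left over at time $t_{h-1}$ or earned since then, so
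$$1\le\tau_{h-1}+s(w_h)(1+\tau_h-\tau_{h-1}).$$
The second bound is trivial if $b_h\ge1$. Otherwise, using $\tau_{h-1}\le b_h$ and $\tau_h\le b_h$, we get
$$s(w_h)\ge\frac{1-\tau_{h-1}}{1+b_h-\tau_{h-1}}=1-\frac{b_h}{1+b_h-\tau_{h-1}}\ge1-b_h.$$

For the other two parts, observe that a candidate $c$ that is available and unelected before step $h$ forces
$$t_h\le t_{h-1}+1/s(c).\tag{9}$$

In the second part, (9) gives $t_h\le h/\sigma$ for $h\le j$, and so $\tau_h\le h(1-\sigma)/\sigma$. Since $h\le2^{h-1}$ and $\sigma\ge1-e_h$, we obtain (8). Thus $\phi_j(W)$ is at least the $j$-th largest support in $W$. Summing over $j$ gives $\Phi(W)\ge\mathrm{sat}(W)$.

For the third part, let $\sigma=\phi_j(W')$, and mark the run on $W'$ with primes. We verify (8) for $W$ by induction on $h$.

Suppose first that $\{w_1,\dots,w_{h-1}\}=\{w_1',\dots,w_{h-1}'\}$. The first $h-1$ steps of both runs then coincide with the run on this set. The candidate $w_h'$ is available in $D$, so $t_h\le t_h'$, and (8) follows.

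Otherwise $h\ge2$, and some $c\in\{w_1',\dots,w_{h-1}'\}$ is unelected before step $h$ of the run on $D$. By the first part, $s(c)\ge2^{2-h}\sigma$ and $s(c)\ge1-b_{h-1}$. From (9) and the induction hypothesis we get $t_h\le2^{h-1}/\sigma$. If $b_h<\infty$, then $e=e_{h-1}<1/2$ and $b_{h-1}<1$, and (9) also gives
$$\tau_h\le b_{h-1}+\frac1{1-b_{h-1}}-1=\frac e{1-e}+\frac e{1-2e}\le\frac{2e}{1-2e}=b_h.\qquad∎$$

**Theorem 3.** *Let $\succeq$ rank committees by decreasing $\Phi$, with ties broken lexicographically. This comparison extends Phragmén's Sequential Rule. It can be computed in polynomial time from the ballots restricted to the two compared committees. If $W\succeq W^*$, then the following hold.*

1. *$\mathrm{sat}(W)\ge\dfrac{2-2^{1-k}}k\,\mathrm{sat}(W^*)$.*
2. *If $\mathrm{sat}(W^*)\ge\ell$ for an integer $\ell<k$, then $\mathrm{sat}(W)\ge\log_2\dfrac k{k-\ell}-3$.*
3. *If $\mathrm{sat}(W^*)=k$, then $\mathrm{sat}(W)=k$.*

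*Proof.* By Lemma 2(3), $\mathrm{Ph}(D)$ maximizes $\Phi$ inside $D$. It is also lexicographically best, so it is the unique maximal committee. To compare two committees it suffices to run the rule on each of them.

Let $W\succeq W^*$ and write $\phi_j=\phi_j(W)$. By Lemma 2(2),
$$\Phi(W)\ge\Phi(W^*)\ge\mathrm{sat}(W^*).$$

By Lemma 2(1), $s(w_j)\ge2^{1-j}\phi_j$. Both factors are non-increasing in $j$, so Chebyshev's sum inequality gives
$$\mathrm{sat}(W)\ge\sum_{j=1}^k2^{1-j}\phi_j\ge\frac{2-2^{1-k}}k\,\Phi(W).$$
This proves the first part.

For the second part, let $\varepsilon=2(k-\ell)/k$. We may assume that $\varepsilon<1/2$, since otherwise the claimed bound is negative. Choose $J\ge1$ such that $\xi=2^{J-1}\varepsilon$ lies in $[1/4,1/2)$. As $\varepsilon\ge2/k$, we have $J\le2^J<k/2$. Further,
$$(k-J+1)(1-\phi_J)\le k-\Phi(W)\le k-\ell,$$
so $\phi_J\ge1-\varepsilon$. Apply Lemma 2(1) with $\sigma=1-\varepsilon$. For $h\le J$ we have $e_h<1/2$, and hence $b_h\le2e_h$. Therefore
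$$\mathrm{sat}(W)\ge J-2\sum_{h\le J}e_h\ge J-4\xi=\log_2\frac1\varepsilon+(1+\log_2\xi-4\xi).$$
The expression in parentheses is concave in $\xi$ and equals $-2$ at both $\xi=1/4$ and $\xi=1/2$. Thus $\mathrm{sat}(W)\ge\log_2\frac1\varepsilon-2=\log_2\frac k{k-\ell}-3$.

In the third part, $\Phi(W)=k$, so $\phi_k=1$. Lemma 2(1) with $\sigma=1$ shows that every member of $W$ has support $1$. ∎

Theorems 2 and 3 together give the bounds in Table 1. For the upper bound on utilitarian efficiency, take $\ell=1$ in Theorem 2.

**Corollary 1.** *Let $1\le\ell<k$. Among the comparisons that extend Phragmén's Sequential Rule, the best utilitarian efficiency is exactly $(2-2^{1-k})/k$. The best consensus degree is exactly $(2-2^{1-k})\ell/k$ for $\ell\le k/2$, and it always lies between $\log_2\frac k{k-\ell}-3$ and $\log_2\frac k{k-\ell}+2$.*

The best guarantee is $k$ for $\ell=k$, but only $\log_2k\pm O(1)$ for $\ell=k-1$. Skowron [13] names the treatment of unanimously approved candidates as an advantage of Phragmén's rule over PAV, and stresses that almost unanimous candidates matter too. When the rule has to compare committees, this advantage does not carry over to almost unanimous candidates.

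### 4.4 Matroid Constraints

The logarithmic bound does not describe the rule itself, nor its behavior under simple constraints. The next proposition covers the unconstrained case and quotas on a single attribute, both of which are matroid constraints [11]. Its proof uses the standard exchange argument for greedy algorithms [6].

**Proposition 2.** *Suppose that the feasible committees are the bases of a matroid, and that one of them, $W^*$, gives every voter at least $\ell$ representatives. Then the lexicographically best feasible committee $W$ satisfies $\mathrm{sat}(W)\ge\frac{\ell(\ell+1)}{4k}-1$.*

*Proof.* Run Phragmén's rule, skipping candidates whose addition would make the elected set dependent. By the argument from Section 4.3, the outcome is the lexicographically best basis $W$.

We can order $W^*$ as $o_1,\dots,o_k$ so that $o_j\notin\{w_1,\dots,w_{j-1}\}$ and $\{w_1,\dots,w_{j-1},o_j\}$ is independent. To do so, choose $o_k,o_{k-1},\dots,o_1$ in turn by the exchange property. Then $o_j$ is available until time $t_j\ge j$, so its supporters hold at most $n$ credits throughout $[0,t_j)$.

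Let $u(i)=|A(i)\cap W|$. The payments of voter $i$ split $[0,t_j)$ into at most $u(i)+1$ intervals. By the Cauchy–Schwarz inequality, the time average of her credits over $[0,t_j)$ is at least $t_j/(2(u(i)+1))$. Hence
$$\left\langle\frac{j\,\mathbf 1_{o_j}}{2(u+1)}\right\rangle\le1\qquad\text{for each }j\in[k].$$
For every voter, the indices $j$ of the candidates $o_j$ that she approves sum to at least $\ell(\ell+1)/2$. Summing over $j$ gives $\frac{\ell(\ell+1)}4\big\langle\frac1{u+1}\big\rangle\le k$, and Jensen's inequality completes the proof. ∎

For $\ell=k-1$, then, quotas on one attribute allow a guarantee linear in $k$, while quotas on two attributes allow only a logarithmic one.

## 5 Consensus Degree of Sequential Thiele Rules

The PAV score looks like the natural way of comparing committees for Sequential PAV, but it does not extend that rule. The next theorem shows that every comparison that does extend it has a far lower consensus degree.

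**Theorem 4.** *Consider a sequential Thiele rule with weights $1=\lambda(1)>\lambda(2)>\dots>0$. Let $1\le\ell<k$, and let $p$ be a positive integer with $\lambda(p+1)\le1-\ell/k$. There is a profile with committees $W$ and $W^*$ such that every voter approves exactly $\ell$ members of $W^*$ and at most $p$ members of $W$, and every comparison extending the rule has $W\succ W^*$.*

*Proof.* Let $\Lambda(x)=\int_0^x\lambda(\lfloor v\rfloor+1)\,dv$. In a round-robin committee, after $P_j$ has been elected, the voter at position $v\in[S_j,S_j+1)$ has $\lfloor v\rfloor$ representatives. The supporters of $w_j$ occupy the positions $[S_{j-1}+1,S_j+1)$. Thus the critical sequence starting at $\gamma$ satisfies
$$\Lambda(S_{j+1})-\Lambda(S_j)=\Lambda(S_j+1)-\Lambda(S_{j-1}+1).$$
Summing these equalities, and using $\Lambda(S_1)=\gamma$ and $\Lambda(1)=1$, we get
$$\Lambda(S_{j+1})=\Lambda(S_j+1)-(1-\gamma).\tag{10}$$

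For $\gamma=\ell/k$ we have $S_1<p$. If $S_j<p$, then (10) gives $\Lambda(S_{j+1})<\Lambda(p+1)-\lambda(p+1)=\Lambda(p)$. Hence $S_k<p$.

By (10), each $S_j$ is a continuous and strictly increasing function of $\gamma$. We can therefore increase $\gamma$ slightly so that $S_k<p$ still holds and none of $S_1,\dots,S_k$ is an integer. The weights after $P_j$ are then not constant on the circle. So the heaviest arc of length $s_j<1$ is strictly heavier than the lightest one, which means that $s_{j+1}<s_j$. Lemma 1 and Theorem 1 complete the proof. ∎

**Corollary 2.** *Let $1\le\ell<k$. Every comparison that extends Sequential PAV has consensus degree at most $\lceil\ell/(k-\ell)\rceil$ and utilitarian efficiency at most $(2-2^{1-k})/k$.*

*Proof.* For the first claim, take $p=\lceil\ell/(k-\ell)\rceil$ in Theorem 4. For the second, take $\ell=1$ and $\gamma=1/k\le1/2$. Then (10) becomes $S_{j+1}=\gamma+S_j/2$, so $s_j=2^{1-j}\gamma$. By Lemma 1 and Theorem 1, committees with satisfaction arbitrarily close to $(2-2^{1-k})/k$ are ranked above a committee with satisfaction $1$. ∎

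## 6 Conclusion

Phragmén's Sequential Rule can be used to compare committees, and an explicit score does so with essentially the best possible guarantees. These guarantees are weak. When a feasible committee gives every voter $k-1$ representatives, no complete and transitive comparison that extends the rule can promise more than $\log_2k+2$ on average. A decision maker who faces constraints beyond matroids therefore has a much stronger reason to prefer PAV than the proportionality degrees alone suggest.

Three questions remain open. First, is the bound of Corollary 2 tight up to a constant factor? If so, Sequential PAV would be exponentially better than Phragmén's rule at comparing committees of almost unanimously approved candidates. Second, our construction uses a number of voters and candidates that is at least exponential in $k$, and we do not know whether profiles of polynomial size force the same bounds. Third, the proof of Theorem 1 relies on every purchase making similar candidates less attractive. This fails in the early rounds of the Method of Equal Shares [7], so comparisons extending that rule may have better guarantees.

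## References

[1] P. Becker and F. Frank. Efficient and proportional approval ranking. arXiv:2612.35194, 2026.

[2] R. Bredereck, P. Faliszewski, A. Igarashi, M. Lackner, and P. Skowron. Multiwinner elections with diversity constraints. In *AAAI*, 2018.

[3] M. Brill, R. Freeman, S. Janson, and M. Lackner. Phragmén's voting methods and justified representation. In *AAAI*, 2017.

[4] L. E. Celis, L. Huang, and N. K. Vishnoi. Multiwinner voting with fairness constraints. In *IJCAI*, 2018.

[5] C. Dong, F. Frank, J. Peters, and W. Suksompong. Reconfiguring proportional committees. arXiv:2504.15157, 2025.

[6] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8, 1978.

[7] D. Peters and P. Skowron. Proportionality and the limits of welfarism. In *EC*, 2020. arXiv:1911.11747.

[8] S. Janson. Phragmén's and Thiele's election methods. arXiv:1611.08826, 2016.

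[9] M. Lackner and P. Skowron. Utilitarian welfare and representation guarantees of approval-based multiwinner rules. *Artificial Intelligence*, 288, 2020.

[10] M. Lackner and P. Skowron. Consistent approval-based multi-winner rules. *Journal of Economic Theory*, 192, 2021.

[11] T. Masařík, G. Pierczyński, and P. Skowron. A generalised theory of proportionality in collective decision making. In *EC*, 2024. arXiv:2307.06077.

[12] R. D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory*, 12, 1976.

[13] P. Skowron. Proportionality degree of multiwinner rules. In *EC*, 2021. arXiv:1810.08799.
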